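# The Exact Price of Learning a Big-Data Portfolio

Claude

*Autonomous unpublished manuscript*

## Abstract

We compute exactly how much an investor must lose by learning a linear policy from $n$ observations of $p$ features when the market distribution is unknown. Take the mean–variance criterion, i.i.d. data, uncorrelated standardized features of norm at most $\xi$, and returns with second moment at most one and a linear conditional mean. For every $n$ and $p$, the minimax regret is

$$\frac12\,\max_{\lambda\ge0}\ \frac1{1+\lambda}\,\mathbf E\,\frac{\lambda}{\lambda+N},\qquad N\sim\mathrm{Binomial}(n,\xi^{-2}).$$

This also gives the exact finite-sample minimax risk of linear regression over all such random designs. It is attained by gradient ascent averaged over orderings of the data and over a Beta-distributed step size. Ridge regularization does not attain it in general.

We then find the exact minimax error for serially dependent markets with a fixed optimal policy, in the worst case over smooth payoffs that are strongly concave in conditional mean. Finally, in the i.i.d. linear model with bounded returns and $\xi^2=p$ proportional to $n$, we show that one learned fund is asymptotically maximin for every Lipschitz concave utility bounded above, under the moment-robust criterion.

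## 1 Introduction

Markowitz [12] tells an investor what to hold once the moments of the market are known. Cover [5] dispenses with that knowledge, and for his criterion the cost of ignorance is known exactly: Ordentlich and Cover [16] computed it for every horizon and showed that horse races are the hardest markets. We ask for the same kind of answer when a risk-averse investor learns from market features.

Our starting point is the manuscript *Big Data Portfolio Optimization* [2]; see also [4]. It considers linear policies on standardized, pairwise independent features, with no parametric model of the market. For the ridge-regularized policy it bounds the out-sample error by $O(p/\sqrt n)$. It also asks what happens when $p$ is of the order of $n$, and when the true optimum can be attained. In that regime a rate says little, because the loss from learning is a fixed fraction of the available gain. What matters is the size of that fraction and the rule that makes it smallest.

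We give three answers.

1. For i.i.d. markets with bounded standardized features and a linear conditional mean, Theorem 1 gives the exact minimax mean–variance regret and the whole bias–variance frontier, for every $n$ and $p$. It identifies an optimal rule and the hardest markets, which switch among $p$ orthogonal regimes. The big-data limit is therefore governed by a Poisson law.
2. Theorem 2 drops independence and linearity, and allows smooth payoffs whose conditional means are strongly concave with a fixed maximizer. It gives the exact minimax distance to that maximizer. The last iterate of stochastic gradient ascent is optimal among all rules.
3. Theorem 3 returns to the first model. It gives the best big-data guarantee for each Lipschitz concave utility bounded above, when a policy is judged by the worst payoff compatible with its first two moments.

Earlier work is exact for a specified design law, or distribution-free up to constants. Dicker [7] proved that ridge regression is asymptotically minimax for Gaussian designs. Mourtada [14] found the minimax risk for a given design law and an unconstrained parameter, and Pathak, Wainwright and Xiao [17] treated constrained parameters up to a constant factor. Proportional-limit formulas describe particular estimators under independence or concentration assumptions [8, 11, 22]. Distribution-free bounds of order $p/n$ are well known [9, 18]. As far as we know, the exact minimax risk over all designs, and a rule attaining it, were not known.

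Several ingredients are classical. The case $p=\xi=1$ of Theorem 1, and the Beta prior, go back to Hodges and Lehmann [10]; see [1] for proportions with a random sample size. Our basic step is the randomized Kaczmarz step [20, 15]. The step schedule of Theorem 2 was derived for noisy linear systems by Marshall and Mickelin [13]; what we add there is its optimality among all rules and its extension to concave payoffs. The main new idea is in Lemmas 1 and 2. Averaging Kaczmarz passes reproduces the Bayes rule of an orthogonal market, and no other market can make its bias or variance coefficient larger.

## 2 Model and Main Results

### 2.1 Assumptions and definitions

A *market* is the law of a feature vector $X\in\mathbb R^p$ and a square-integrable return $R$. Fix $\xi$ with $\xi^2\ge p$, and put $\pi=\xi^{-2}$. A market is *standardized* if

$$\mathbf E XX^T=I,\qquad \|X\|\le\xi .$$

For example, pairwise independent fair signs qualify with $\xi^2=p$. Features with a known invertible second-moment matrix can be whitened, and $\xi^2$ then bounds their leverage.

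A decision $q\in\mathbb R^p$ takes the position $q^TX$. Its mean–variance value is

$$\Psi(q)=\mathbf E\big[R\,q^TX-\tfrac12(q^TX)^2\big].$$

When $\mathbf E[R^2\mid X]=1$, this is the expected utility of $R\,q^TX$ for $u(w)=w-w^2/2$. In a standardized market the true optimum is $q^\star=\mathbf E RX$, and

$$\Psi(q^\star)-\Psi(q)=\tfrac12\|q-q^\star\|^2 .$$

We state our results for $\|q-q^\star\|^2$, which is twice the regret.

Put $\varepsilon=R-q^{\star T}X$ and $\sigma^2=\mathbf E\varepsilon^2$, so that $\mathbf ER^2=\|q^\star\|^2+\sigma^2$. The market is *linear* if $\mathbf E[\varepsilon\mid X]=0$. The noise may otherwise depend on $X$ in any way.

A *rule* is any measurable, possibly randomized, map from $n\ge1$ observations to a decision. Observations are i.i.d. unless stated otherwise.

Let $N\sim\mathrm{Binomial}(n,\pi)$. For $\lambda>0$ define

$$b_\lambda=\mathbf E\frac{\lambda^2}{(\lambda+N)^2},\qquad v_\lambda=\mathbf E\frac{N}{(\lambda+N)^2},\qquad f(\lambda)=\frac{b_\lambda+\lambda v_\lambda}{1+\lambda}=\frac1{1+\lambda}\mathbf E\frac{\lambda}{\lambda+N}.$$

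Extend these to $\lambda=0$ by continuity, so that $f(0)=b_0=(1-\pi)^n$.

**Definition.** A *pass* with step $\eta\in[0,1]$ starts from $q=0$ and visits each observation once, in some order, applying

$$q\leftarrow q+\eta\pi\,(R_i-q^TX_i)\,X_i .$$

The rule $\hat q_\lambda$ is the mean output of a pass over a uniformly random order and an independent step $\eta\sim\mathrm{Beta}(1,\lambda)$. Thus $\mathbf P\{\eta>s\}=(1-s)^\lambda$ for $0\le s<1$. For $\lambda=0$ we take $\eta=1$.

### 2.2 Out-sample complexity

**Theorem 1.** *Consider i.i.d. samples from linear standardized markets.*

*(a) For every such market and every $\lambda\ge0$,*

$$\mathbf E\|\hat q_\lambda-q^\star\|^2\le b_\lambda\|q^\star\|^2+v_\lambda\sigma^2 .$$

*(b) If any rule satisfies $\mathbf E\|\hat q-q^\star\|^2\le b\|q^\star\|^2+v\sigma^2$ in all these markets, then $b+\lambda v\ge b_\lambda+\lambda v_\lambda$ for every $\lambda\ge0$.*

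*(c) Over those markets with $\mathbf ER^2\le1$,*

$$\inf_{\hat q}\ \sup_M\ \mathbf E\|\hat q-q^\star\|^2=V:=\max_{\lambda\ge0}f(\lambda).$$

*The infimum is attained by $\hat q_{\lambda^\star}$. Here $\lambda^\star=0$ if $v_0\le b_0$, and otherwise $\lambda^\star$ is the unique solution of $b_\lambda=v_\lambda$.*

*If $\xi^2=p$ is a power of two, (b) and (c) remain true when the features are restricted to pairwise independent fair signs and $R=\pm1$.*

The proof has three steps. We first compare mixtures of random matrix products with a scalar binomial variable. We then show that both the bias of $\hat q_\lambda$ and the influence of each return are mixtures of this kind. Last, we exhibit markets in which no rule can do better.

For (a), we will only use that $R=q^{\star T}X+\varepsilon$ with $\mathbf E[\varepsilon\mid X]=0$, and that

$$\Sigma:=\mathbf EXX^T\succeq I,\qquad \mathbf E\|X\|^2XX^T\preceq\xi^2\Sigma,\qquad \mathbf E\|X\|^2\varepsilon^2\le\xi^2\sigma^2. \tag{1}$$

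So the same frontier for $\|\hat q-q^\star\|^2$ is exact over this larger class, where the features may be unbounded and their covariance unknown.

Put $P_i=\pi X_iX_i^T$. For an ordered list $\tau=(i_1,\dots,i_m)$ of distinct indices, write

$$T_\tau(\eta)=(I-\eta P_{i_m})\cdots(I-\eta P_{i_1}).$$

Norms of matrices are operator norms.

**Lemma 1.** *Assume (1). Let $\tau$ be a fixed list of length $m$, let $\mu$ be a finite nonnegative measure on $[0,1]$, and let $K\sim\mathrm{Binomial}(m,\pi)$. For every fixed $x\in\mathbb R^p$, with $0^0=1$,*

$$\mathbf E\Big\|\int T_\tau(\eta)\,x\,d\mu(\eta)\Big\|^2\le\|x\|^2\ \mathbf E\Big(\int(1-\eta)^K\,d\mu(\eta)\Big)^2 .$$

*Proof.* Let $P=\pi XX^T$ and $A=I-P$. By (1), $\mathbf EP^2\preceq\mathbf EP$ and $\mathbf EP\succeq\pi I$. Hence

$$0\preceq\mathbf EA^2\preceq\mathbf EA\preceq(1-\pi)I .$$

For a fixed matrix $C$, each of $\mathbf E[AC]$, $\mathbf E[CA]$ and $\mathbf E[ACA]$ therefore has norm at most $(1-\pi)\|C\|$. For the last one, apply the Cauchy–Schwarz inequality to $\mathbf E\langle Ay,CAz\rangle$.

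Take two steps $\eta,\eta'$ and put $s=(1-\eta)(1-\eta')$. Since $I-\eta P=(1-\eta)I+\eta A$, the matrix $\mathbf E[(I-\eta P)C(I-\eta'P)]$ is a convex combination of $C$, with weight $s$, and of the three matrices above. Thus

$$\big\|\mathbf E[(I-\eta P)\,C\,(I-\eta'P)]\big\|\le(1-\pi+\pi s)\|C\|.$$

In $T_\tau(\eta)^TT_\tau(\eta')$, the two factors containing $P_{i_m}$ are in the middle. Integrating the independent observations from the middle outward gives

$$\big\|\mathbf E\,T_\tau(\eta)^TT_\tau(\eta')\big\|\le(1-\pi+\pi s)^m=\mathbf E\big[(1-\eta)^K(1-\eta')^K\big].$$

Evaluate the quadratic form at $x$ and integrate against $d\mu(\eta)\,d\mu(\eta')$. □

**Lemma 2.** *Let $\tau$ be a uniform ordering of all indices, and $\tau_i$ a uniform ordering of all indices except $i$. Then*

$$\hat q_\lambda-q^\star=-Gq^\star+\pi\sum_{i=1}^n\varepsilon_iF_iX_i,$$

*where, with the data held fixed,*

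$$G=\mathbf E_{\tau,\eta}\,T_\tau(\eta),\qquad F_i=\mathbf E_{\tau_i}\int_0^1(1-s)^\lambda\,T_{\tau_i}(s)\,ds .$$

*Proof.* One update sends the error $d=q-q^\star$ to $(I-\eta P_i)d+\eta\pi\varepsilon_iX_i$. Unrolling a pass and averaging gives the decomposition, with $F_i$ equal to the mean of $\eta\,T_{\ell}(\eta)$, where $\ell$ lists the indices visited after $i$.

Generate the order by giving the indices independent uniform times in $[0,1]$, and condition on index $i$ having time $1-t$. Each other index is later than $i$ with probability $t$, independently, and the later ones are in uniform order. So $\ell$ has the law of the list obtained from $\tau_i$ by keeping each entry independently with probability $t$. Averaging over these choices replaces each factor $I-\eta P_j$ by $I-t\eta P_j$. Therefore

$$F_i=\mathbf E_{\tau_i,\eta}\int_0^1\eta\,T_{\tau_i}(t\eta)\,dt=\mathbf E_{\tau_i,\eta}\int_0^\eta T_{\tau_i}(s)\,ds .$$

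The claim follows from $\mathbf P\{\eta>s\}=(1-s)^\lambda$. □

We now define the *regime markets*. Fix an orthonormal basis $h_1,\dots,h_p$. Let $J$ equal each of $1,\dots,p$ with probability $\pi$, and $0$ otherwise. Let $S$ be an independent fair sign. Given $\theta\in[-1,1]^p$, let $Y=\pm1$ be independent of $S$ given $J$, with $\mathbf E[Y\mid J=j]=\theta_j$. Set $X=0$ and $R=0$ when $J=0$, and otherwise

$$X=\xi S h_J,\qquad R=(p\pi)^{-1/2}SY. \tag{2}$$

This market is linear and standardized, with $\mathbf ER^2=1$ and $q^\star=p^{-1/2}\sum_j\theta_jh_j$.

If $\xi^2=p$ is a power of two, take the vectors $\sqrt p\,h_j$ to be the rows of a Hadamard matrix. Then $R=\pm1$, and the features are centered uncorrelated signs, hence pairwise independent.

**Lemma 3.** *Let $\lambda>0$, and let the variables $(1+\theta_j)/2$ be independent $\mathrm{Beta}(\lambda/2,\lambda/2)$. Averaged over this prior, every rule has $\mathbf E\|\hat q-q^\star\|^2\ge f(\lambda)$, with equality for the posterior mean.*

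*Proof.* Let $N_j$ count the observations in regime $j$. It has the law of $N$ and is independent of $\theta$. Given the data, the $\theta_j$ are independent, with means

$$\hat\theta_j=\frac{1}{\lambda+N_j}\sum_{i:J_i=j}Y_i .$$

Since $\mathbf E\theta_j^2=1/(1+\lambda)$,

$$\mathbf E\big[(\hat\theta_j-\theta_j)^2\mid N_j\big]=\frac{\lambda^2\,\mathbf E\theta_j^2+N_j(1-\mathbf E\theta_j^2)}{(\lambda+N_j)^2}=\frac{\lambda}{(1+\lambda)(\lambda+N_j)} .$$

Average over $N_j$ and $j$, and recall that the posterior mean minimizes squared error. □

We can now prove (a). The matrices $G$ and $F_i$ depend only on the features. Given the features, the $\varepsilon_i$ are independent and centered. By Lemma 2,

$$\mathbf E\|\hat q_\lambda-q^\star\|^2=\mathbf E\|Gq^\star\|^2+\pi^2\sum_{i=1}^n\mathbf E\,\varepsilon_i^2\|F_iX_i\|^2 .$$

Use Jensen's inequality for the average over orders, then Lemma 1 with $\mu$ the law of $\eta$. Since $\mathbf E(1-\eta)^k=\lambda/(\lambda+k)$, the first term is at most $b_\lambda\|q^\star\|^2$.

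The matrix $F_i$ is independent of $(X_i,\varepsilon_i)$. Condition on this pair and argue in the same way, with $d\mu=(1-s)^\lambda ds$. With $K\sim\mathrm{Binomial}(n-1,\pi)$, the second term is at most

$$n\pi^2\xi^2\sigma^2\,\mathbf E\frac1{(\lambda+1+K)^2}=v_\lambda\sigma^2 .$$

Here we used the identity $n\pi\,\mathbf E\phi(K+1)=\mathbf E[N\phi(N)]$.

For (b), average the assumed bound over the prior of Lemma 3. This gives $(b+\lambda v)/(1+\lambda)\ge f(\lambda)$ for $\lambda>0$, and the case $\lambda=0$ follows by continuity.

For (c), Lemma 3 shows that the minimax value is at least $\sup f$. By (a), the worst error of $\hat q_\lambda$ is at most $\max(b_\lambda,v_\lambda)$. As $\lambda$ grows, $b_\lambda$ increases strictly to $1$ and $v_\lambda$ decreases strictly to $0$, so $\lambda^\star$ is well defined. In both cases of its definition, $\max(b_{\lambda^\star},v_{\lambda^\star})=f(\lambda^\star)$. This proves Theorem 1.

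On regime markets, $\hat q_\lambda$ coincides with a ridge rule. The two differ on other markets, and Claim 1 in the appendix shows that ridge can fail to be minimax for every choice of penalty.

### 2.3 Dependent markets and general utilities

Financial data are seldom independent, and expected returns need not be linear. We now remove both assumptions, and take $\xi>1$.

A *market process* is a sequence $(X_t,R_t)$ adapted to a filtration $(\mathcal F_t)$ such that, for a deterministic $q^\star$,

$$\|X_t\|\le\xi,\qquad \mathbf E[X_tX_t^T\mid\mathcal F_{t-1}]=I,\qquad \mathbf E[R_tX_t\mid\mathcal F_{t-1}]=q^\star .$$

It has *parameters* $(\rho,\sigma^2)$ if $\|q^\star\|^2\le\rho$ and $\mathbf E(R_t-q^{\star T}X_t)^2\le\sigma^2$ for all $t$. Volatility may depend on the past, since only its unconditional level is bounded.

More generally, a *utility process* with these parameters is an adapted sequence of concave functions $U_t:\mathbb R^p\to(-\infty,0]$ with the following properties:

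- $\nabla U_t$ is $\xi^2$-Lipschitz;
- $\Psi_t=\mathbf E[U_t\mid\mathcal F_{t-1}]$ is $1$-strongly concave and is maximized at a deterministic $q^\star$ with $\|q^\star\|^2\le\rho$;
- $\mathbf E\,U_t(q^\star)\ge-\sigma^2/2$.

A market process is the case $U_t(q)=-\frac12(R_t-q^TX_t)^2$. After a shift and a rescaling, the definition also covers the regularized objective $u(R_tq^TX_t)-\lambda\|q\|^2$ of [2], for $\lambda>0$, bounded i.i.d. data, and any concave $u$ that is bounded above and has a Lipschitz derivative. There $\xi^2$ is the condition number. A rule may inspect the entire functions $U_1,\dots,U_n$.

For $\rho>0$ and $\sigma^2\ge0$, define $e_t=e_t(\rho,\sigma^2)$ by

$$e_0=\rho,\qquad \eta_t=\frac{e_{t-1}}{e_{t-1}+\sigma^2},\qquad e_t=(1-\pi\eta_t)\,e_{t-1}. \tag{3}$$

**Theorem 2.** *Let $\xi^2\ge p$ and $\xi>1$. Over utility processes with parameters $(\rho,\sigma^2)$, and also over market processes with these parameters,*

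$$\inf_{\hat q}\ \sup\ \mathbf E\|\hat q-q^\star\|^2=e_n .$$

*The infimum is attained by $q_n$, where $q_0=0$ and $q_t=q_{t-1}+\pi\eta_t\nabla U_t(q_{t-1})$.*

*Proof.* For the upper bound, first allow any deterministic step $\eta\in[0,1]$ at date $t$. Write $d=q_{t-1}-q^\star$ and $\Delta=\Psi_t(q^\star)-\Psi_t(q_{t-1})$. Strong concavity gives

$$\Delta\ge\tfrac12\|d\|^2,\qquad \langle\nabla\Psi_t(q_{t-1}),d\rangle\le-\Delta-\tfrac12\|d\|^2 .$$

Smoothness and $U_t\le0$ give $\|\nabla U_t\|^2\le-2\xi^2U_t$. Hence

$$\mathbf E\big[\|q_t-q^\star\|^2\mid\mathcal F_{t-1}\big]\le(1-\pi\eta)\|d\|^2-2\pi\eta(1-\eta)\Delta-2\pi\eta^2\Psi_t(q^\star).$$

So $a_t=\mathbf E\|q_t-q^\star\|^2$ satisfies

$$a_t\le\big(1-\pi\eta(2-\eta)\big)a_{t-1}+\pi\eta^2\sigma^2 . \tag{4}$$

The right side increases with $a_{t-1}$. At $a_{t-1}=e_{t-1}$ and $\eta=\eta_t$ it equals $e_t$. Thus $a_n\le e_n$.

For the lower bound, we build a market process in which the premium of each regime stays hidden until a jump discloses it. For signs $\theta_j=\pm1$, put

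$$q^\star=\sqrt{\rho/p}\,\sum_j\theta_jh_j,\qquad m_j=\xi\sqrt{\rho/p}\,\theta_j .$$

Draw $(J_t,S_t,X_t)$ independently over time as in (2), along with independent coins $B_t\sim\mathrm{Bernoulli}(\eta_t)$. These variables generate the filtration. Regime $j$ is *disclosed* at the first date with $J_t=j$ and $B_t=1$. Set $R_t=0$ if $J_t=0$. If $J_t=j\ge1$, set

$$R_t=\begin{cases}S_tm_j&\text{if } j \text{ was disclosed before date } t,\\ S_tm_jB_t/\eta_t&\text{otherwise.}\end{cases}$$

Then $\mathbf E[R_t\mid\mathcal F_{t-1},X_t]=q^{\star T}X_t$. A regime is still undisclosed after date $t$ with probability $\prod_{s\le t}(1-\pi\eta_s)=e_t/\rho$. Since $\pi\sum_jm_j^2=\rho$,

$$\mathbf E(R_t-q^{\star T}X_t)^2=\rho\cdot\frac{e_{t-1}}{\rho}\cdot\frac{1-\eta_t}{\eta_t}=\sigma^2 .$$

So the process has the required parameters for every $\theta$.

Now draw $\theta$ uniformly. Given the data and all the $J_t,S_t,B_t$, the sign of an undisclosed regime is still fair. It therefore contributes at least $\rho/p$ to the expected squared error of any rule. The total is at least $p\cdot(\rho/p)\cdot(e_n/\rho)=e_n$. □

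Inequality (4) also shows that $\hat q_\lambda$ is cheap to approximate. In a standardized market, one pass costs $O(np)$ operations and has mean squared error at most $\max(\|q^\star\|^2,\sigma^2)$. Averaging $k$ independently drawn passes therefore adds at most $\mathbf ER^2/k$ to the bound in Theorem 1(a).

To compare the models, normalize $\mathbf ER_t^2\le1$. Let $V^+$ be the minimax error over all i.i.d. standardized markets, linear or not. Let $W$ be the minimax error over all market processes.

**Corollary 1.** *For $\xi>1$,*

$$\frac1{(1+\sqrt{n\pi})^2}\le V\le V^+\le W=\max_{0<\rho\le1}e_n(\rho,1-\rho)\le\frac1{1+n\pi}.$$

*If $(1-\pi)^n\ge\frac12$, then $V=V^+=W=(1-\pi)^n$.*

*Proof.* Jensen's inequality applied to $f(\sqrt{n\pi})$ gives the first inequality. The next two follow from the inclusion of the classes. The construction in Theorem 2 gives $W\ge e_n(\rho,1-\rho)$ for every $\rho$.

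Use the steps (3) for the pair $(\rho,1-\rho)$ in a process with $\|q^\star\|^2=r$. Iterating (4) bounds the error by an affine function $\ell_\rho(r)$, with $\ell_\rho(\rho)=e_n(\rho,1-\rho)$. Its slope is continuous in $\rho$ and tends to $1$ as $\rho\to0$. So either the slope vanishes at some $\rho$, or it is positive at $\rho=1$. For that $\rho$, the maximum of $\ell_\rho$ on $[0,1]$ is $\ell_\rho(\rho)$. This proves the formula for $W$.

When $\rho+\sigma^2=1$, (3) gives $1/e_t\ge(1+\pi\eta_t)/e_{t-1}\ge1/e_{t-1}+\pi$. This yields the last inequality.

Finally, with all steps equal to $1$, (4) gives the bound $b_0r+(1-b_0)(1-r)$. If $b_0\ge\frac12$, this is at most $b_0=f(0)\le V$. □

### 2.4 Big data phenomenon

**Corollary 2.** *Suppose $\xi\to\infty$ and $n/\xi^2\to\alpha\in(0,\infty)$, and let $N_\alpha\sim\mathrm{Poisson}(\alpha)$. Then*

$$V\to V_\infty(\alpha)=\max_{\lambda\ge0}\ \frac1{1+\lambda}\,\mathbf E\frac{\lambda}{\lambda+N_\alpha}.$$

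*Moreover, $V_\infty(\alpha)=e^{-\alpha}$ if and only if $\alpha\le\alpha_0$, where $\alpha_0\approx0.804$ solves $\sum_{k\ge1}\alpha_0^k/(k\cdot k!)=1$.*

*Proof.* The law of $N$ converges to that of $N_\alpha$ in total variation, so $f$ converges uniformly in $\lambda$. For either law, $f'(\lambda)=(v_\lambda-b_\lambda)/(1+\lambda)^2$, and the numerator is decreasing. The maximum is therefore at $0$ exactly when $v_0\le b_0$. For the Poisson law, this says that the series evaluated at $\alpha$ is at most $1$. □

There are thus two phases. Below $\alpha_0$, a noiseless market is already the hardest, and the whole loss comes from regimes that the sample never visited. Above $\alpha_0$, noise matters and the optimal rule shrinks. At $\alpha=1$, the formula gives $V_\infty\approx0.376$.

Pairwise independence explains why $\xi^2\approx p$ is the natural scale, even for unbounded features. Suppose the features are pairwise independent, centered and of unit variance. Suppose also that every linear combination $Z$ of the features and the return satisfies $\mathbf EZ^4\le\kappa(\mathbf EZ^2)^2$. Then $\operatorname{Var}\|X\|^2\le\kappa p$, and the Cauchy–Schwarz inequality gives

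$$\mathbf E\|X\|^2Z^2\le(p+\kappa\sqrt p)\,\mathbf EZ^2 .$$

So (1) holds with $\xi^2=p+\kappa\sqrt p$. For fixed $\kappa$ and $n/p\to\alpha$, the guarantee $V_\infty(\alpha)+o(1)$ extends to all such linear markets with $\mathbf ER^2\le1$, Gaussian ones included.

Since $V_\infty(\alpha)<1$ for every $\alpha>0$, the worst-case regret of holding cash can be improved on however large $p/n$ is. This depends on the normalization of the features. Claim 2 shows that without it no improvement is possible once $p\ge n+2$.

### 2.5 Market efficiency and true optimal

In [2], a market is called efficient when $\|q^\star\|$ is bounded. We use $\|q^\star\|^2$ as a measure of inefficiency, and ask what a given level of it is worth to an investor with a general utility.

Fix $0<\rho<1$. Let $\mathcal M_\rho$ be the class of linear standardized markets with $\xi^2=p$, $|R|\le1$ and $\|q^\star\|^2\ge\rho$. Let $u$ be concave, nondecreasing and Lipschitz, with $u(0)=0$. Following the moment-robust approach of Popescu [19] and Delage and Ye [6], define

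$$L(m,s)=\inf\{\mathbf Eu(Z):\ \mathbf EZ\ge m,\ \mathbf EZ^2\le s\},\qquad \underline\Psi_u(q)=L(q^Tq^\star,\|q\|^2),$$

where $L$ has domain $s\ge0$, $m\le\sqrt s$. Because $|R|\le1$, the actual expected utility $\mathbf Eu(R\,q^TX)$ is at least $\underline\Psi_u(q)$.

For $0\le c\le1$, put

$$\Gamma_u(c)=\sup_{a\ge0}L(ac,a^2).$$

An investor who knew $q^\star$ would have robust value $\Gamma_u(\|q^\star\|)$.

**Theorem 3.** *Let $\lambda=(1-\rho)/\rho$ and $g=\rho\,\mathbf E[N/(\lambda+N)]$.*

*(a) For every $n$, $p$ and $u$ as above,*

$$\sup_{a\ge0}\ \inf_{M\in\mathcal M_\rho}\mathbf E\,\underline\Psi_u(a\hat q_\lambda)\ge\Gamma_u(\sqrt g).$$

*(b) Suppose also that $u$ is bounded above, $p\to\infty$ and $n/p\to\alpha\in(0,\infty)$. Then, with the supremum taken over all rules,*

$$\sup_{\hat q}\ \inf_{M\in\mathcal M_\rho}\mathbf E\,\underline\Psi_u(\hat q)\ \longrightarrow\ \Gamma_u\big(\sqrt{g_\alpha(\rho)}\big),\qquad g_\alpha(\rho)=\rho\,\mathbf E\frac{N_\alpha}{\lambda+N_\alpha}.$$

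So learning replaces $\rho$ by $g_\alpha(\rho)$, whatever the utility. All these investors can hold the same fund $\hat q_\lambda$ and differ only in their leverage.

*Proof.* The function $L$ is finite, nondecreasing in $m$ and nonincreasing in $s$, with $L(0,0)=0$. It is convex, as one sees by mixing laws.

(a) Write $\|q^\star\|^2=k\rho$ with $k\ge1$. Then $\sigma^2\le1-k\rho\le k\rho\lambda$. Lemma 2 and $\mathbf EP_i=\pi I$ give

$$\mathbf E\hat q_\lambda=\big(1-\mathbf E(1-\pi\eta)^n\big)q^\star=(g/\rho)\,q^\star .$$

Theorem 1(a) gives $\mathbf E\|\hat q_\lambda-q^\star\|^2\le k\rho(b_\lambda+\lambda v_\lambda)=k(\rho-g)$. Together these yield

$$\mathbf E\,\hat q_\lambda^Tq^\star=kg,\qquad \mathbf E\|\hat q_\lambda\|^2\le kg .$$

By Jensen's inequality, and then by convexity and $L(0,0)=0$,

$$\mathbf E\,\underline\Psi_u\big(a\hat q_\lambda/\sqrt g\big)\ge L(ka\sqrt g,\,ka^2)\ge k\,L(a\sqrt g,\,a^2).$$

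The supremum defining $\Gamma_u(\sqrt g)$ may be restricted to those $a$ with $L(a\sqrt g,a^2)\ge0$. For these, the factor $k\ge1$ can be dropped.

(b) The function $\Gamma_u$ is convex and lies between $0$ and $\sup u$, so it is continuous on $(0,1)$. The lower bound then follows from (a).

For the upper bound, fix $\rho_1\in(\rho,1)$ and use the prior of Lemma 3 with parameter $(1-\rho_1)/\rho_1$. Then $\|q^\star\|^2\to\rho_1$ in probability, so the market lies in $\mathcal M_\rho$ with probability tending to one.

Let $\bar q$ be the posterior mean of $q^\star$, so that $\|\bar q\|^2=p^{-1}\sum_j\hat\theta_j^2$. By Lemma 3, its expectation tends to $g_\alpha(\rho_1)$. Replacing one observation changes it by at most $2/p$. Its variance given $\theta$ is therefore $O(n/p^2)$, by the Efron–Stein inequality. Its mean given $\theta$ is an average of $p$ independent variables in $[0,1]$. Hence $\|\bar q\|^2\to g_\alpha(\rho_1)$ in probability.

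The posterior covariance of $q^\star$ is at most $I/p$. Fix a small $\delta>0$. By Chebyshev's inequality, uniformly over rules,

$$\hat q^Tq^\star\le\big(\sqrt{g_\alpha(\rho_1)}+\delta\big)\|\hat q\|$$

with probability tending to one. On this event $\underline\Psi_u(\hat q)\le\Gamma_u(\sqrt{g_\alpha(\rho_1)}+\delta)$. Off it, $\underline\Psi_u(\hat q)\le\sup u$. Conditioning the prior on $\mathcal M_\rho$ shows that the limit superior in (b) is at most $\Gamma_u(\sqrt{g_\alpha(\rho_1)}+\delta)$. Let $\delta\to0$ and $\rho_1\to\rho$. □

## 3 Conclusion

With bounded standardized features, the mean–variance cost of not knowing the market can be computed exactly, both for i.i.d. linear markets and for market processes. Orthogonal regimes are the hardest case in both, and first-order rules are optimal.

Two limits of these results should be noted. For i.i.d. markets with a nonlinear conditional mean, we obtain the exact value only when $(1-\pi)^n\ge\frac12$; elsewhere we only place it between $V$ and $W$. For nonquadratic utilities, our results are exact in the worst case over payoffs (Theorem 2) or for the moment-robust criterion (Theorem 3). We do not determine the minimax expected-utility regret of each individual utility.

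## 4 Appendix

**Claim 1.** *Let $n,p\ge2$ and $v_0\le b_0$. No ridge rule with a deterministic nonnegative penalty attains $V$. Here a zero penalty means minimum-norm least squares.*

*Proof.* In this case $V=\mathbf P\{N=0\}$. In the regime market with all $\theta_j=1$, the unvisited regimes already cost a ridge rule this much. A positive penalty adds a positive error on the visited ones.

For a zero penalty, let the features be an equal mixture of two copies of (2), with bases $(h_j)$ and $(h_j')$, where $h_1'\ne h_1$ is close to $h_1$. Let $R$ be an independent fair sign, so that $q^\star=0$. With a positive probability that does not depend on the bases, the first observation is $(\xi h_1',-1)$ and all the others are $(\xi h_1,1)$. Least squares interpolates these points, so its norm is at least $2/(\xi\|h_1-h_1'\|)$. Its error is therefore unbounded as $h_1'\to h_1$. □

**Claim 2.** *Let $p\ge2$. Consider all i.i.d. markets with $|R|\le1$ and $m(x)=\mathbf E[R\mid X=x]$ linear, with no condition on the features. Allow the rule to output any position function $\hat m$. The minimax value $V_0$ of $\mathbf E(\hat m(X)-m(X))^2$, which is twice the regret, satisfies*

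$$\max_{0\le t\le1}t\,\mathbf P\{\mathrm{Binomial}(n,t)\le p-2\}\le V_0\le\min\Big(1,\frac p{n+1}\Big).$$

*In particular, $V_0=1$ when $p\ge n+2$, and $V_0\sim\min(1,p/n)$ when $n,p\to\infty$.*

*Proof.* The zero position gives $V_0\le1$. For the other upper bound we use the predictor of Vovk [21] and Azoury and Warmuth [3]. Let $H$ be the projection onto the column space of the $(n+1)\times p$ feature matrix that includes the new point. At point $i$, predict $\sum_{j\ne i}H_{ij}R_j$. Since $H$ fixes the vector of conditional means, the mean squared error given the features is at most

$$H_{ii}^2\,m(X_i)^2+\sum_{j\ne i}H_{ij}^2\le H_{ii}.$$

By exchangeability, $\mathbf EH_{ii}\le p/(n+1)$.

For the lower bound, draw a parameter $w\sim\mathcal N(0,s^2I_{p-1})$. With probability $1-t$, let $X=0$ and $R=0$. Otherwise let $R$ be a fair sign, let $Z\sim\mathcal N(0,I_{p-1})$ be independent of it, and set $X=(Z,\,R+w^TZ)$. For each $w$, the return is exactly a linear function of $X$.

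Suppose that the new point is nonzero and that at most $p-2$ training points are nonzero. Almost surely, the new $Z$ is at a distance $D>0$ from the span of the earlier ones. Given the training data and $Z$, the variable $w^TZ$ is Gaussian with variance $s^2D^2$. As $s\to\infty$, the two conditional laws of the last feature given $R=\pm1$ merge in total variation. The Bayes error on this event thus tends to $1$.

For the asymptotic statement, take $t=\min(1,(p-p^{2/3})/n)$ and apply Chebyshev's inequality. □
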